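# How Many Derivatives May the Bellman Operator Lose? Optimal Rates for Batch Reinforcement Learning with Rough Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch reinforcement learning when the optimal action-value function is smoother than the dynamics. The function $Q^*$ has $k>d/2$ square-integrable derivatives on a $d$-dimensional cube, while the transition operator maps functions with $k$ derivatives to functions with only $\beta\le k$. For every $\beta$ we determine the best rate exponent that holds under finite concentrability, both for estimating $Q^*$ and for finding a good policy. There are three regimes. The regression rate can be guaranteed if and only if $\beta\ge kd/(2k+d)$, so $d/2$ derivatives suffice however large $k$ is. For small $\beta$, the exponent is that of regression in the supremum norm. A new exponent joins the two. Our algorithm first removes most candidate functions by a maximum principle, and then compares the survivors using products of Bellman residuals at neighbouring states.

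## 1 Introduction

One reason to learn a value function rather than a model is that the value function may be the simpler object. Ideally, the amount of data needed in reinforcement learning (RL) would then be governed by the value function alone.

Regression provides the benchmark. A function with $k$ derivatives in $d$ variables can be estimated from $n$ samples with $L^2$-error of order $n^{-k/(2k+d)}$. Responding to a question of Antos et al. [2], Farahmand, Ghavamzadeh, Szepesvári and Mannor [8, 9] obtained this rate for regularized policy iteration over Sobolev spaces, and concluded that RL is no harder than regression as far as rates are concerned. Their analysis requires the Bellman operator to preserve all $k$ derivatives, so the dynamics must be as regular as the value function. If only $\beta$ derivatives survive, an analysis that proceeds by estimating Bellman images pays the slower rate $n^{-\beta/(2\beta+d)}$.

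In this paper we find out how much of this closure condition is needed. We show that the optimal rate is $n^{-\alpha}$, where

$$
\alpha=\begin{cases}
\alpha_0:=\dfrac{2k-d}{4k}, & \beta\le\beta_0:=\dfrac{d(2k-d)}{4k+2d},\\[3mm]
\dfrac{\beta(2k+d)}{2\beta(2k+d)+d^2}, & \beta_0\le\beta\le\beta_1,\\[3mm]
\alpha_1:=\dfrac{k}{2k+d}, & \beta\ge\beta_1:=\dfrac{kd}{2k+d}.
\end{cases}\tag{1}
$$

More precisely, our algorithm has error $O(n^{-\alpha}\log n)$ for every finite concentrability coefficient, and no algorithm has this property with a larger exponent. Since $\beta_1<d/2$, the Bellman operator may lose almost all derivatives of a very smooth function at no cost. Below $\beta_1$, RL is polynomially harder than regression, even with uniformly distributed data and a known smooth reward. We assume nothing about the regularity of greedy policies.

To our knowledge, matching bounds in terms of the two orders $k$ and $\beta$ are new. Earlier work replaces closure, also called Bellman completeness [5], by other conditions. Xie and Jiang [19] and Chen and Qi [7] use bounded transition densities, which excludes deterministic systems. Zanette [20] bounds the relative misalignment between a class and its Bellman image, van der Laan and Kallus [18] reweight by occupancy ratios, and Chen et al. [6] take the transition density to be as smooth as $Q^*$. Foster et al. [11] and Jia et al. [14] prove lower bounds for finite classes with unrestricted dynamics. From them we take the idea of hidden sets of states that make the averaged dynamics far less concentrable than the true ones. Here this has to be achieved by an operator that retains $\beta$ derivatives, so the hidden sets cannot be arbitrarily fine.

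Our tools also have precedents. Products of residuals appear in split-sample instrumental variables [1], smooth minimum distance estimation [16] and the kernel Bellman loss [10]. Constraints on local residual averages go back to Nemirovski (see [13]), and the stability of averaging in dynamic programming to Gordon [12]. Using more cells than samples is familiar from functional estimation [17]. The threshold $\beta_1$ also occurs, as a sum of two nuisance smoothness orders, in the estimation of heterogeneous causal effects [15], where the rate below the threshold is different.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$, $\mathcal A=\{1,\dots,M\}$ with $M\ge2$, and $\mathcal Z=\mathcal X\times\mathcal A$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under Lebesgue measure, multiplied by counting measure in the case of $\mathcal Z$.

For $s\ge0$, the Sobolev norm $J_s(f)$ is the least $H^s(\mathbb R^d)$-norm of an extension of $f$. It increases with $s$. On $\mathcal Z$ we put $J_s(Q)^2=\sum_aJ_s(Q(\cdot,a))^2$. Fix an integer $k>d/2$, and let $|f|_{k,B}$ be the $L^2(B)$-norm of the derivatives of order $k$. Let $\Pi_h$ be the orthogonal projection onto piecewise polynomials of degree less than $k$ on the grid of side $h$, applied to each action separately. We use four standard facts [3, 4].

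- **(F1)** $\|f\|_\infty\le CJ_k(f)$, and $\|f-\Pi_hf\|\le Ch^sJ_s(f)$ for $0\le s\le k$.
- **(F2)** On a cube $B$ of side $h$, subtract from $f$ its projection onto polynomials of degree less than $k$, and rescale $B$ to the unit cube. The result has $J_k$-norm and supremum norm at most $Ch^{k-d/2}|f|_{k,B}$.
- **(F3)** The ball $\{J_k\le t\}$ has an $\varepsilon$-net in the supremum norm of log-cardinality at most $C(t/\varepsilon)^{d/k}$.
- **(F4)** On $\mathbb R^d$, $\|F\|_{H^s}\le\|F\|_{L^2}^{1-s/k}\|F\|_{H^k}^{s/k}$ for $0\le s\le k$.

Consider a Markov decision process (MDP) with transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Write $Pf(x,a)=P_af(x)=\int f(y)P(dy|x,a)$. For a stationary deterministic policy $\pi$, let $P^\pi Q=P[Q(\cdot,\pi(\cdot))]$, and let $V^\pi,Q^\pi$ be its value and action-value functions. The optimal ones are $V^*,Q^*$. The function $Q^*$ is the fixed point of $TQ=r+\gamma P[\max_aQ(\cdot,a)]$.

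**Assumption A1 (Sampling).** The observations $O_t=(Z_t,R_t,X'_t)$ are i.i.d. The pair $Z_t=(X_t,A_t)$ has a distribution $\nu$ with unknown density $p$, where $0<b\le p\le1/b$. Given $Z_t$, the reward $R_t\in[-1,1]$ has mean $r(Z_t)$, and $X'_t\sim P(\cdot|Z_t)$.

Constants $c,C>0$ may depend on the parameters in our assumptions, but not on $n$ or on the particular MDP.

## 3 Estimating the Bellman Residual

The sample residual of a function $Q$ is

$$\delta_Q(O_t)=Q(Z_t)-R_t-\gamma\max_aQ(X'_t,a).$$

Its conditional mean given $Z_t$ is the Bellman residual $e_Q=Q-TQ$. The mean of $\delta_Q^2$ also contains a variance term that depends on $Q$. The methods of [2, 8] remove this term by an auxiliary regression for $TQ$. We use two devices that do not need an accurate estimate of $TQ$.

### 3.1 Local averages

The average of $\delta_{Q^*}$ over the samples in a cell is close to zero. Suppose that $Q$ and $Q'$ both have this property. Near the point where $|Q-Q'|$ is largest, the local average of $Q-Q'$ is then at most about $\gamma\|Q-Q'\|_\infty$ in size. Unless the two functions are close, their difference must have a spike narrower than a cell. A Sobolev ball has room for few such spikes, so few essentially different functions pass the test.

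### 3.2 Products at neighbouring states

Let $\Phi_u$ be the kernel of $\Pi_u$. It is bounded by $Cu^{-d}$, and vanishes unless its arguments share a grid cube and an action. For a batch $D_j$ of $n$ observations and a function $f$ of one observation, put

$$E_jf=\frac1n\sum_{O_t\in D_j}\Phi_u(Z_t,\cdot)f(O_t).$$

For independent batches $D_2,D_3$, the loss

$$\hat L(Q)=\langle E_2\delta_Q,E_3\delta_Q\rangle\tag{2}$$

has mean $\|\Pi_u(p\,e_Q)\|^2$. We will take at least as many cubes as samples. Neither factor in (2) is then a consistent estimate, but their product is still informative.

## 4 Screened Residual Minimization

Let $\mathcal F=\{Q:J_k(Q)\le L\}$ and $\varepsilon=n^{-\alpha}\log n$. Let $h$ be the power of two with $n^{2\alpha-1}\le h^d<2^dn^{2\alpha-1}$. If $\beta>\beta_0$, put $\bar\beta=\min(\beta,\beta_1)$ and $u=1/\lceil n^{\alpha/\bar\beta}\rceil$. In that case (1) gives

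$$\frac{\alpha d}{\bar\beta}\ge1,\qquad \frac{\alpha d}{\bar\beta}+\frac{4k(\alpha-\alpha_0)}d=2-2\alpha.\tag{3}$$

The algorithm in Table 1 uses three independent batches $D_1,D_2,D_3$ of size $n$.

> 1. **Screen.** Let $\mathcal C$ be the set of $Q\in\mathcal F$ such that, for every cube $B$ of the $h$-grid and every action $a$, the average of $\delta_Q$ over the observations of $D_1$ with $Z_t\in B\times\{a\}$ lies in $[-\varepsilon,\varepsilon]$. Empty averages count as zero.
> 2. **Thin.** Let $\mathcal N$ be a maximal subset of $\mathcal C$ whose elements are more than $16\varepsilon/(1-\gamma)$ apart in the supremum norm. If $\mathcal C$ is empty, let $\mathcal N=\{0\}$.
> 3. **Select.** If $\beta\le\beta_0$, let $\hat Q$ be any element of $\mathcal N$. Otherwise let $\hat Q$ minimize (2) over $\mathcal N$.
> 4. **Return** $\hat Q$ and a policy $\hat\pi$ that is greedy for it.

*Table 1: Screened residual minimization.*

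For all $\beta\ge\beta_1$ the algorithm is the same and uses about $n$ cubes in (2). The tuning parameter of the auxiliary regression in [8] then has no counterpart.

## 5 Theoretical Analysis

We state the assumptions and results here. Complete proofs follow the references.

**Assumption A2.** For some $0\le\beta\le k$ and finite $L,K$:

1. $J_k(Q^*)\le L$.
2. $J_\beta(P_af)\le LJ_k(f)$ for every action $a$ and every $f$ on $\mathcal X$ with $J_k(f)<\infty$.
3. $\sum_{t\ge0}\gamma^t\nu(P^\pi)^t\le K\nu$ for every stationary deterministic policy $\pi$.

Condition 1 concerns only the optimal action-value function. Condition 3 is discounted concentrability, with the process started from the data distribution. Condition 2 with $\beta=k$ is the closure condition of [8], restricted to functions that do not depend on the action. With $\beta=0$ it follows from A1 and condition 3, for suitable $L$. It likewise holds with $\beta=1$ whenever the next state is a function of the state, the action and independent noise that is uniformly Lipschitz in the state.

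The first lemma measures what screening achieves. It uses no property of the dynamics.

**Lemma 1 (Entropy after Screening).** *Let $n$ be large, and suppose that every set $B\times\{a\}$ in Step 1 contains a sample point. Then $\log|\mathcal N|\le n^{4k(\alpha-\alpha_0)/d}$. If $\alpha=\alpha_0$, then $|\mathcal N|=1$.*

For $\alpha<\alpha_1$ this is polynomially smaller than the entropy $\varepsilon^{-d/k}$ of $\mathcal F$. The second lemma shows that the mean of (2) detects errors, although condition 2 does not apply to the maximum over actions in $T$.

**Lemma 2 (Identification).** *Let A1 and A2 hold with $\beta>\beta_0$. For large $n$ and all $Q\in\mathcal F$,*
$$\|Q-Q^*\|\le C\big(\|\Pi_u(p\,e_Q)\|+\varepsilon\big).$$

**Theorem 3 (Upper Bound).** *Let A1 and A2 hold. For large $n$, with probability at least $1-C/n$,*
$$\|\hat Q-Q^*\|+\|Q^*-Q^{\hat\pi}\|\le Cn^{-\alpha}\log n.$$

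Let $\mathcal R_n(\beta,L,K)$ be the minimax expected loss from $n$ observations over all problems satisfying A1 and A2. The loss may be either $\|\hat Q-Q^*\|$ for an arbitrary estimator or $\|Q^*-Q^{\hat\pi}\|$ for an arbitrary learned policy.

**Theorem 4 (Lower Bound).** *There is $L_0=L_0(k,d)$, and for every $\theta\in(0,1)$ there is $K_\theta=K_\theta(k,d,M,\gamma)$, such that for all $\beta\in[0,k]$, $L\ge L_0$, $K\ge K_\theta$ and large $n$,*
$$\mathcal R_n(\beta,L,K)\ge c\,n^{-\alpha-\theta(\alpha_1-\alpha)}.$$

In the hard problems, $\nu$ is uniform and $J_k(Q^\pi)\le L$ for every policy. The state density is bounded uniformly over times and policies, so the coefficient $C_{\nu,\nu}$ of [2, 8] is bounded too. For $\beta<\beta_1$ the reward is deterministic, infinitely differentiable and known.

The losses of our algorithm are bounded, so Theorem 3 also holds in expectation. Letting $\theta\to0$ gives part (a) below, and taking $\theta=1/2$ gives part (b).

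**Corollary 5 (Optimal Rates).** *Let $L\ge L_0$. For either loss:*

*(a) The exponent $\alpha$ in (1) is the largest one for which $\mathcal R_n(\beta,L,K)\le n^{-\alpha+o(1)}$ holds for every finite $K$.*

*(b) For each fixed $K\ge K_{1/2}$, we have $\mathcal R_n(\beta,L,K)=n^{-k/(2k+d)+o(1)}$ if and only if $\beta\ge kd/(2k+d)$.*

Three consequences deserve mention. First, when $d\le2$, Lipschitz dynamics give the regression rate for every $k$. Second, the first $\beta_0$ derivatives of the dynamics do not improve $\alpha$, which stays at the exponent for supremum-norm regression over a Sobolev ball. Third, estimating Bellman images can be very wasteful. For $d=4$, $k=3$ and $\beta=1$, that task has exponent $1/6$, whereas $\alpha=5/18$ and the regression exponent is $3/10$.

## 6 Conclusions and Future Work

We determined how the statistical difficulty of batch RL depends on the regularity of the dynamics when $Q^*$ lies in a Sobolev ball. The comparison with regression made in [8] remains valid far beyond the closure condition under which it was proved, and it fails at an explicit threshold.

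Several questions remain. For fixed large $K$ and $\beta<\beta_1$, our proofs locate the exponent only within $O(1/\log K)$ of $\alpha$. The algorithm searches over a net and is not computationally efficient. It also uses $k$, $L$ and, below the threshold, $\beta$. Unlike [8], we assume a sampling density bounded above and below. Finally, our lower bound concerns independent transitions, and trajectories may be more informative.

## Appendix A: Proof of the Upper Bound

### A.1 Consequences of concentrability

By A1 and the term $t=1$ of A2(3), $X'_t$ has a bounded density. Jensen's inequality therefore gives, for bounded $f$,

$$\|Pf\|^2\le C\,\mathbb E f(X'_t)^2\le C\|f\|^2.\tag{4}$$

Let $G^\pi=\sum_{t\ge0}\gamma^t(P^\pi)^t$. Since $(G^\pi F)^2\le G^\pi(F^2)/(1-\gamma)$, A2(3) gives $\|G^\pi F\|\le C\|F\|$.

For $Q\in\mathcal F$, put $\Delta=Q-Q^*$ and $W=\max_aQ(\cdot,a)-V^*$. Then $e_Q=\Delta-\gamma PW$ and $|W|\le\max_a|\Delta(\cdot,a)|$. If $\pi(x)$ maximizes $|\Delta(x,\cdot)|$, then $|\Delta|\le|e_Q|+\gamma P^\pi|\Delta|$, and so $|\Delta|\le G^\pi|e_Q|$. Together with (4), this yields

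$$c\|\Delta\|\le\|e_Q\|\le C\|\Delta\|.\tag{5}$$

If instead $\pi$ is greedy for $Q$ and $\pi^*$ is optimal, then $P^{\pi^*}Q\le P^\pi Q$. Hence

$$0\le Q^*-Q^\pi=\gamma G^\pi(P^{\pi^*}-P^\pi)Q^*\le\gamma G^\pi(P^{\pi^*}+P^\pi)|\Delta|.$$

Thus $\|Q^*-Q^\pi\|\le C\|\Delta\|$, and in Theorem 3 it suffices to bound $\|\hat Q-Q^*\|$.

### A.2 Proof of Lemma 1

We may assume that $\mathcal C$ is nonempty. Let $\kappa$ be a large constant power of two, and call the cubes of the $\kappa h$-grid *blocks*. Take $Q,Q'\in\mathcal C$, and put $F=Q-Q'$ and $w=\|F-\Pi_{\kappa h}F\|_\infty$.

By the constraints of Step 1, the sample average of $F(Z_t)$ in each set $B\times\{a\}$ has absolute value at most $\gamma\|F\|_\infty+2\varepsilon$. By equivalence of norms on polynomials, the oscillation of $F(\cdot,a)$ on $B$ is at most $(C/\kappa)(\|F\|_\infty+w)+2w$. Choose $\kappa$ so that $C/\kappa\le(1-\gamma)/2$. Adding the two bounds and rearranging gives

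$$\|Q-Q'\|_\infty\le\frac{4\varepsilon+6w}{1-\gamma}.$$

The remainders $Q-\Pi_{\kappa h}Q$ of distinct elements of $\mathcal N$ are therefore more than $2\varepsilon$ apart. It suffices to construct an $\varepsilon$-net for these remainders.

For a block $S$ and an action $a$, let $t_{S,a}=C(\kappa h)^{k-d/2}|Q(\cdot,a)|_{k,S}$ be the bound in (F2). Then

$$\sum_{S,a}(t_{S,a}/\varepsilon)^2\le H:=Ch^{2k-d}\varepsilon^{-2}\le\frac{Cn^{4k(\alpha-\alpha_0)/d}}{\log^2n}.$$

Where $t_{S,a}\le\varepsilon$, approximate the remainder by zero. At most $H$ pairs $(S,a)$ remain. If $H<1$ there are none, and $|\mathcal N|=1$. This is the case for large $n$ when $\alpha=\alpha_0$.

Otherwise, list the remaining pairs together with the integers $j_{S,a}=\lceil t_{S,a}/\varepsilon\rceil$. There are at most $\exp(CH\log n)$ such lists. Given the list, (F3) provides an $\varepsilon$-net of log-cardinality at most $C\sum j_{S,a}^{d/k}\le CH$, since $d/k<2$. Hence $\log|\mathcal N|\le CH\log n$, which proves the lemma. ∎

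### A.3 Proof of Lemma 2

We first approximate $W$ by a smooth function, with a small *relative* error. Take a grid of side $s$ with $s^k\asymp\varepsilon$, and let

$$\bar W=\max_a(\Pi_sQ)(\cdot,a)-\max_a(\Pi_sQ^*)(\cdot,a),$$

extended by zero outside $\mathcal X$. By (F1), $\|W-\bar W\|\le C\varepsilon$. On a grid cube $B$ we have $|\bar W|\le m_B:=\sup_{B\times\mathcal A}|\Pi_s\Delta|$. Equivalence of norms on polynomials gives $\sum_Bs^dm_B^2\le C\|\Delta\|^2$.

On any line parallel to an axis, $1_B\bar W$ is piecewise polynomial of degree less than $k$, with a number of pieces bounded in terms of $k$ and $M$. It thus has boundedly many monotone pieces, and its total variation on the line is at most $Cm_B$. For $0<\eta<1$ and $|y|\le\eta s$, translation by $y$ therefore changes $1_B\bar W$ by at most $C\eta s^dm_B$ in $L^1$, and by at most $C\eta s^dm_B^2$ in squared $L^2$-norm. These changes have supports of bounded overlap, so

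$$\|\bar W(\cdot+y)-\bar W\|_{L^2(\mathbb R^d)}^2\le C\eta\|\Delta\|^2.$$

Let $f$ be the convolution of $\bar W$ with a standard mollifier of radius $\eta s$. Then

$$\|W-f\|\le C(\sqrt\eta\,\|\Delta\|+\varepsilon),\qquad J_k(f)\le C(\eta s)^{-k}\|\Delta\|.$$

Write $e_Q=\Delta-\gamma P(W-f)-\gamma Pf$. Apply (F1) to the first term, (4) to the second, and (F1) with A2(2) to the third. Since $u^k\le u^{\bar\beta}\le\varepsilon/\log n$, we obtain

$$\|e_Q-\Pi_ue_Q\|\le C\varepsilon+C\Big(\sqrt\eta+\frac{\eta^{-k}}{\log n}\Big)\|\Delta\|.\tag{6}$$

Finally,

$$b\|e_Q\|^2\le\langle pe_Q,e_Q\rangle=\langle\Pi_u(pe_Q),e_Q\rangle+\langle pe_Q,e_Q-\Pi_ue_Q\rangle.$$

By Cauchy–Schwarz and (5), $\|\Delta\|\le C\|\Pi_u(pe_Q)\|+C\|e_Q-\Pi_ue_Q\|$. Insert (6). If $\eta$ is a sufficiently small constant and $n$ is large, the multiple of $\|\Delta\|$ on the right can be absorbed on the left. ∎

### A.4 Proof of Theorem 3

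*Screening.* There are at most $Cn$ sets $B\times\{a\}$ in Step 1. By a Chernoff bound, with probability at least $1-1/n$ each contains at least $cn^{2\alpha}$ sample points. Given the $Z_t$, the variables $\delta_{Q^*}(O_t)$ are independent, bounded and centred. Hoeffding's inequality bounds the probability that $Q^*$ violates a given constraint by $2\exp(-c\log^2n)$.

With probability at least $1-2/n$, Lemma 1 therefore applies and $Q^*\in\mathcal C$. By maximality, some $\bar Q\in\mathcal N$ satisfies $\|\bar Q-Q^*\|_\infty\le C\varepsilon$. If $\beta\le\beta_0$, then $\hat Q=\bar Q$ and we are done.

*Selection.* Let $\beta>\beta_0$ and condition on $D_1$. Put $\Lambda=\log|\mathcal N|+\log n$ and $\Gamma=u^{-d}(\log n)/n$. By (3) and Lemma 1,

$$u^{-d}\ge n,\qquad\Gamma\ge1,\qquad\Gamma\Lambda/n\le C\varepsilon^2.\tag{7}$$

Fix $Q\in\mathcal N$, and put $g=\delta_Q-\delta_{Q^*}$ and $\bar e=\Pi_u(pe_Q)$. The function $g$ is bounded, and $\mathbb Eg^2\le C\|\Delta\|^2$ by (4). Both $E_jg$ and $E_j\delta_Q$ have mean $\bar e$, while $E_j\delta_{Q^*}$ has mean zero. Expanding (2),

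$$\hat L(Q)-\hat L(Q^*)-\|\bar e\|^2=\langle\bar e,E_2g-\bar e\rangle+\langle E_2g,E_3\delta_Q-\bar e\rangle+\langle E_3g,E_2\delta_{Q^*}\rangle.\tag{8}$$

Each term has the form $\langle\varphi,E_jf-\mathbb EE_jf\rangle$, where $f$ is bounded and $\varphi$ lies in the range of $\Pi_u$ and is independent of $D_j$. Given $\varphi$, it is the centred sample mean of $\varphi(Z_t)f(O_t)$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ its absolute value is at most

$$C\big(\|\varphi\|\sqrt{\Lambda/n}+\|\varphi\|_\infty\Lambda/n\big).\tag{9}$$

For $\varphi=\bar e$ we have $\|\varphi\|\le C\|\Delta\|$ and $\|\varphi\|_\infty\le C$.

For $\varphi=E_jg$, note that there are polynomially many cubes of side $u$, each with bounded expected count. With probability at least $1-1/n$, none contains more than $C\log n$ points of $D_2\cup D_3$. Bernstein's inequality also gives $n^{-1}\sum_{D_j}g^2\le C(\|\Delta\|^2+\Lambda/n)$, except with probability $e^{-\Lambda}$. The bound on $\Phi_u$, and Cauchy–Schwarz within each cube, now give

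$$\|E_jg\|_\infty\le C\Gamma,\qquad\|E_jg\|^2\le C\Gamma(\|\Delta\|^2+\Lambda/n).$$

Insert these bounds in (9), use (7), and take a union bound over $\mathcal N$. With probability at least $1-C/n$, the absolute value of (8) is at most $C\varepsilon(\|\Delta\|+\varepsilon)$ for every $Q\in\mathcal N$.

In particular, $\hat L(\bar Q)-\hat L(Q^*)\le C\varepsilon^2$. Since $\hat L(\hat Q)\le\hat L(\bar Q)$, it follows that

$$\|\Pi_u(pe_{\hat Q})\|^2\le C\varepsilon(\|\hat Q-Q^*\|+\varepsilon).$$

By Lemma 2, $\|\hat Q-Q^*\|^2$ satisfies the same inequality with a larger constant. Hence $\|\hat Q-Q^*\|\le C\varepsilon$. ∎

## Appendix B: Proof of the Lower Bound

The scales in this appendix are chosen afresh. The distribution $\nu$ is uniform, and $U_S$ denotes the uniform distribution on a set $S$. Fix a smooth function $0\le\psi\le1$, supported in $(0,\frac12)^d$ and equal to one on $[\frac18,\frac14]^d$. Write $\psi_B$ for its rescaling to a cube $B$.

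We use Assouad's argument. Suppose that the law of the data is indexed by a uniformly random sign vector $\sigma$, and that laws whose indices differ in one sign have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, any guess of any one sign is then wrong with probability at least $1/4$.

### B.1 The case $\beta\ge\beta_1$

Let the next state always be uniform. Take a grid of side $h\asymp n^{-1/(2k+d)}$. Let the rewards be $\pm1$, with means $r(x,1)=ch^k\sum_B\sigma_B\psi_B(x)$ and $r(x,a)=0$ for $a\ne1$. Every $Q^\pi$ equals $r$ plus a constant of order $h^k$. For small $c$, A2 holds with $\beta=k$, $L=L_0(k,d)$ and $K=M/(1-\gamma)$, and the divergence is at most $Cc^2nh^{2k+d}\le1/2$.

For $x\in B$, both the sign of $\hat Q(x,1)-\hat Q(x,2)$ and the event $\hat\pi(x)=1$ are guesses of $\sigma_B$. A wrong guess costs at least $ch^k\psi_B(x)$, in estimation error or in value respectively. Since $Q^*-Q^{\hat\pi}=\gamma\int(V^*-V^{\hat\pi})$, both expected losses are at least a constant times $h^k\asymp n^{-\alpha_1}$.

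### B.2 Scales and geometry for $\beta<\beta_1$

The classes are nested in $\beta$, and $\alpha$ is constant on $[0,\beta_0]$, so we may assume $\beta>0$. Note that $\beta<d/2$.

Fix $\alpha'\in(\alpha,\alpha_1)$ and a power of two $\lambda\ge2$, both to be chosen at the end. Constants depending on $\lambda$ carry it as a subscript. Choose powers of two

$$h\asymp n^{-\alpha'/k},\qquad u\asymp(h^k\log^2n)^{1/\beta},\qquad\rho\asymp(\log n)^{-2/(d/2-\beta)}.$$

Let $m$ be the least integer with $\lambda^{d^2m}\ge nh^{2k+d}\log n$. Since $\alpha'<\alpha_1$, we have $m\to\infty$ and $m=O(\log n)$. For $1\le i\le m$, put

$$h_i=h\lambda^{-di},\qquad\ell_i=h\lambda^{(2k-d)i},\qquad\text{so that}\quad\ell_i^{-d}h_i^{d-2k}=h^{-2k}.\tag{10}$$

Up to logarithmic factors, $\ell_m^d$ is of order $n^{-4k(\alpha'-\alpha_0)/d}$. Because $\alpha'$ exceeds the middle expression in (1), we also have $\alpha'd/\beta+4k(\alpha'-\alpha_0)/d>2-2\alpha'$. Consequently,

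$$nh^{2k}h_m^d\le1/\log n,\qquad\ell_m/\rho\to0,\qquad n^2h^{2k}\ell_m^du^d\to0,\tag{11}$$

where both limits are polynomially fast. Since $h_m^d\ge c_\lambda/(nh^{2k}\log n)$ and $n\ell_m^d\ge1$, the last limit also gives $u/h_m\to0$.

*Layers.* Let $\Omega=[0,\frac12]\times[0,1]^{d-1}$. Choose cubes $Y_0,\dots,Y_m$ of side $\rho$ whose concentric enlargements $4Y_i$ are disjoint and lie in $\mathcal X\setminus\Omega$. This is possible because $m\rho^d\to0$. Let $\tau_i$ be the translation from $Y_i$ to $Y_{i+1}$. Let $0\le\chi_i\le1$ be a rescaled smooth cutoff that equals one on $Y_i$ and is supported in $2Y_i$.

*Cells, pads and boxes.* For $i\ge1$, the *cells* of level $i$ form the grid of side $\ell_i$ aligned with $Y_i$ and continued beyond it. Each cell $G$ has a *pad* $G^\circ$, its upper corner cube of half the side. Each cell inside $Y_i$ also has a *box*, its lower corner cube of side $h_i$. Pads and boxes do not overlap.

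For a box $B$ of level $i<m$, let $G'$ be the cell of level $i+1$ containing $\tau_iB$. The box $B'$ of that cell is the *parent* of $B$. A parent has $\lambda^{(2k-d)d}$ children, whose total volume is $\lambda^{2kd}|B'|$. In the coordinates of a box, its *core* is $[\frac18,\frac14]^d$ and its *decoy* is $[\frac12,1]^d$. Thus $\psi_B=1$ on the core and $\psi_B=0$ on the decoy.

*Hidden signs.* Fix bounded probability densities $\phi_+,\phi_-$ with disjoint compact supports in $(0,1)^d$ and equal moments of all degrees less than $k$. To obtain them, take $k+1$ equally spaced disjoint translates of a small bump density, give the $j$th the weight $2^{1-k}\binom kj$ for $0\le j\le k$, and separate even from odd $j$. Fix also a smooth $\zeta$, compactly supported in $(0,1)^d$, with $|\zeta|\le1$ and $\zeta=\mp1$ on the support of $\phi_\pm$.

Divide every box into *tiles* $I$ of side $u$, each carrying a sign $\omega_I$. On the tile $I$, put $s_\omega=\omega_I\zeta_I$, where $\zeta_I$ is the rescaling of $\zeta$. Let $\mu_B$ be the average, over the tiles $I$ in the core of $B$, of the distributions $\phi_{\omega_I}$ rescaled to $I$. Then:

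- $\mu_B$ has density at most $C/|B|$;
- its moments of degree less than $k$ do not depend on $\omega$;
- $1+s_\omega=0$ on its support.

*Moment matching.* Let $\mu$ be a probability measure on a cube $S$ of side $s$, and let $S^\circ$ be the upper corner cube of half the side. Denote by $\mu[S^\circ]$ the signed measure on $S^\circ$ whose density is the polynomial of degree less than $k$ that reproduces the moments of $\mu$ of degree less than $k$. By scaling, $|\mu[S^\circ]|\le C_1U_{S^\circ}$ with $C_1=C_1(k,d)$. By (F2),

$$\Big|\int f\,d(\mu-\mu[S^\circ])\Big|\le Cs^{k-d/2}|f|_{k,S}.\tag{12}$$

### B.3 The MDPs

The reward is a fixed, nonzero, smooth function $r(x)$, supported in the interior of $\Omega$, with $\int r=0$, $|r|\le1$ and $J_k(r)\le1/M$. It is deterministic and the same for all actions.

For a cell $G$, let $N_G$ be the tensor-product cardinal B-spline of degree $k$ centred at $G$, with knot spacing equal to the side of $G$. The splines of one level are nonnegative and sum to one. They satisfy $\int N_G=|G|$, and $N_G\ge c_1(k,d)>0$ on $G$. Define

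$$S_i(\cdot|x)=\sum_{G\text{ of level }i+1}N_G(\tau_ix)\,U_{G^\circ}.$$

For $x\in2Y_i$ and large $n$, this is a distribution on $4Y_{i+1}$. With $q=2^{-d-1}$, the background kernel is

$$P_0(\cdot|x)=\Big(1-q\sum_{i=0}^{m-1}\chi_i(x)\Big)U_\Omega+q\chi_0(x)U_{Y_1}+q\sum_{i=1}^{m-1}\chi_i(x)S_i(\cdot|x).$$

Give each box of level $m$ a sign. Let $\sigma$ be the vector of these signs, and let every other box $B$ inherit its sign $\sigma_B$ from its parent. Fix $c_0=c_0(k,d)\in(0,\frac12]$ with $c_0C_1\le\min(qc_1,\frac12)$, and set

$$a_i=(\gamma c_0^2)^{m-i}h^k.$$

The kernel $P_{\sigma,\omega}$ is $P_0$ with the following two additions. At level 1 they apply only to action 1. At the other levels they apply to all actions.

First, for $x$ in a box $B$ of level $i<m$, whose parent $B'$ has decoy $D'$ and lies in the cell $G'$, add

$$c_0\psi_B(x)\big(U_{D'}-U_{D'}[G'^\circ]\big)+c_0^2\psi_B(x)\big(1+s_\omega(x)\big)\big(\mu_{B'}-\mu_{B'}[D']\big).\tag{13}$$

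Second, for $x$ in a box $B$ of level $i\le m$, add

$$\frac{\xi(x)\,r(y)}{\gamma\int r^2}\,dy,\qquad\xi(x)=\begin{cases}-\sigma_Ba_i\psi_B(x)s_\omega(x),&i<m,\\ \sigma_Ba_m\psi_B(x),&i=m.\end{cases}\tag{14}$$

Both additions have total mass zero. The resulting kernel is nonnegative on $G'^\circ$ because $P_0(\cdot|x)\ge qc_1U_{G'^\circ}$, and on $D'$ because $2c_0C_1\le1$. It is nonnegative on $\Omega$ for large $n$, because there $P_0$ has density at least one and $|\xi|\le h^k$. Hence $P_{\sigma,\omega}$ is a transition kernel.

### B.4 Verification of A2

*Condition 1.* We claim that, for every policy $\pi$,

$$Q^\pi(x,a)=r(x)+\sum_{i=1}^m1_{\{i\ge2\text{ or }a=1\}}\sum_{B\text{ of level }i}\sigma_Ba_i\psi_B(x)+\gamma q\chi_0(x)\int V^\pi dU_{Y_1}.\tag{15}$$

Here $V^\pi(x)=\sigma_Ba_1\psi_B(x)1_{\{\pi(x)=1\}}$ on a box $B$ of level 1, and $V^\pi=0$ elsewhere in $Y_1$.

We check the Bellman equation. The proposed value function equals $r$ on $\Omega$ and vanishes on pads and decoys. So $P_0$ contributes exactly the last term of (15). After discounting, (13) contributes

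$$\gamma c_0^2\psi_B(1+s_\omega)\sigma_Ba_{i+1}=\sigma_Ba_i\psi_B(1+s_\omega),$$

and (14) contributes $\xi$. At every level the additions thus contribute $\sigma_Ba_i\psi_B$ in total, which proves (15).

By (10), the squared $J_k$-norm of the middle term of (15) is at most

$$C\sum_ia_i^2(\rho/\ell_i)^dh_i^{d-2k}\le C\rho^d.$$

The last term has norm at most $Ch^k\rho^{d/2-k}$. Therefore $J_k(Q^\pi)\le1+o(1)$ for every $\pi$, including an optimal one.

*Condition 2.* Let $J_k(f)\le1$. The constant function $\int f\,dU_\Omega$ has $J_\beta$-norm at most $C(k,d)$. We show that the rest of $P_af$ has norm $o(1)$.

The function $S_if$ is a spline whose coefficients are the averages of $f$ over pads. A derivative of order $k$ of this spline is a combination of B-splines of lower degree, whose coefficients are the corresponding difference quotients of these averages. Each such quotient is an average of a $k$th derivative of $f$, against a density at most $C\ell_{i+1}^{-d}$ supported within distance $C\ell_{i+1}$ of the cell. Jensen's inequality and bounded overlap give $|S_if|_{k,2Y_i}\le C$. Also $|S_if|\le\|f\|_\infty\le C$.

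Rescaling $2Y_i$ to the unit cube now shows that $\chi_i(S_if-\int f\,dU_\Omega)$ has $L^2$-norm at most $C\rho^{d/2}$ and $H^k$-norm at most $C\rho^{d/2-k}$. By (F4), its $J_\beta$-norm is at most $C\rho^{d/2-\beta}=O(\log^{-2}n)$. The same bound holds for the term containing $\chi_0$.

At level $i$, (13) contributes $\sum_Bz_B\psi_B+\sum_Bz'_B\psi_B(1+s_\omega)$ for certain numbers $z_B,z'_B$. By (12), and since each parent has $C_\lambda$ children,

$$\sum_Bz_B^2\le C_\lambda\ell_{i+1}^{2k-d}\le C_\lambda,\qquad\sum_B(z'_B)^2\le C_\lambda h_{i+1}^{2k-d}.$$

The boxes are disjoint. Each derivative costs a factor $C/h_i$ in the first sum and $C/u$ in the second. By (F4), the two sums have $J_\beta$-norms at most

$$C_\lambda h_i^{d/2-\beta}\qquad\text{and}\qquad C_\lambda u^{-\beta}h_i^{d/2}h_{i+1}^{k-d/2}\le C_\lambda u^{-\beta}h^k.$$

Both are at most $C_\lambda\log^{-2}n$. The contribution of (14) is a bounded multiple of $\xi$, and in the same way $J_\beta(\xi)\le Cu^{-\beta}h^k$. Summing over the $m=O(\log n)$ levels gives $o(1)$. Conditions 1 and 2 therefore hold for large $n$ with some $L_0(k,d)$.

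*Condition 3.* Start from $\nu$ and follow any policy. The following bounds on the density of the state hold at all times.

- On $\Omega$, transition densities are at most 3, and so is the state density.
- On any set that is never entered, including $4Y_0$, the density is at most 1. On $4Y_1$ it is then at most 1, since $q2^d<1$.
- The support of $\mu_{B'}$ is entered only from points of its children where $\psi_B(1+s_\omega)>0$. Such a point is either at level 1, or lies outside both the decoy and the support of $\mu_B$ and is never entered. The density at these points is at most 1. The density on the support of $\mu_{B'}$ is therefore at most $C\lambda^{2kd}$.
- A decoy of level at least 2 is entered only from points with $\psi_B>0$, and these do not lie in decoys. Its density is therefore at most $C\lambda^{4kd}$.
- Let $w_i$ bound the density on $4Y_i$. A pad of level $i+1$ receives density at most $q2^dw_i=w_i/2$ from $P_0$, and at most $C\lambda^{4kd}$ from (13). We may thus take $w_1=1$ and $w_{i+1}=w_i/2+C\lambda^{4kd}$.

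The density is consequently at most $C\lambda^{4kd}$ everywhere, with $C=C(k,d)$. Condition 3 holds with

$$K=CM\lambda^{4kd}/(1-\gamma).\tag{16}$$

### B.5 The signs cannot be learned

Draw the $\omega_I$ independently and uniformly, and let $\mathbb P_\sigma$ be the resulting law of the data. Let $\sigma,\sigma'$ differ at a single box $B^*$ of level $m$.

Form the *censored data* by replacing every $X'_t\in\Omega$ by one common symbol. The measure (14) is supported in $\Omega$ and has mass zero. Hence the joint law of $\omega$ and the censored data does not depend on $\sigma$.

Call an index $t$ *isolated* if $X'_t\in\Omega$, the state $X_t$ lies in a box of level less than $m$, and its tile contains no $X_j$ or $X'_j$ with $j\ne t$. This property is determined by the censored data.

The measure $\mu_{B'}[D']$ does not depend on $\omega$. The likelihood of a transition therefore involves only the signs of the tiles containing its two endpoints. The likelihood of a censored transition into $\Omega$ involves no sign at all. Given the censored data, the signs of the tiles of isolated indices are thus independent and uniform, and independent of all other signs.

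Reveal the censored data and all those other signs. The revealed information has the same law under $\sigma$ and $\sigma'$, and conditionally on it the next states in $\Omega$ are independent. At an isolated index, (14) is linear in the unrevealed sign and averages to zero, so $X'_t$ is uniform on $\Omega$ under both laws. At any other index, the two conditional densities are bounded below and differ by at most $Ch^k$. They coincide unless $X_t$ lies in $B^*$ or one of its descendants.

The descendants of $B^*$ have total volume at most $\ell_m^d\sum_{i\ge1}\lambda^{-2kdi}\le\ell_m^d$. Given $\omega$ and the $t$th observation, the density bound of B.4 shows that some other observation meets the tile of $X_t$ with probability at most $C_\lambda nu^d$. The data-processing inequality, the chain rule and (11) now give

$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le C_\lambda h^{2k}\big(nh_m^d+n^2\ell_m^du^d\big)\longrightarrow0.$$

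### B.6 Conclusion of the proof of Theorem 4

Draw $\sigma$ uniformly. For $x$ in a box $B$ of level 1, both the sign of $\hat Q(x,1)$ and the event $\hat\pi(x)=1$ are guesses of $\sigma_B$. For large $n$, each is wrong with probability at least $1/4$. By (15), a wrong guess makes $|\hat Q(x,1)-Q^*(x,1)|$, respectively $V^*(x)-V^{\hat\pi}(x)$, at least $a_1\psi_B(x)$.

The boxes fill a fraction $\lambda^{-2kd}$ of $Y_1$. Both errors therefore have expected $U_{Y_1}$-average at least $c_\lambda a_1$. For the estimator we apply Cauchy–Schwarz. For the policy we use the identity

$$Q^*-Q^{\hat\pi}=\gamma q\chi_0\int(V^*-V^{\hat\pi})\,dU_{Y_1},$$

which follows from (15). In both cases,

$$\mathcal R_n\ge c_\lambda\rho^{d/2}a_1=c_\lambda\rho^{d/2}h^k(\gamma c_0^2)^{m-1}.$$

Since $c_0$ does not depend on $\lambda$, we can choose $\lambda$, depending only on $\theta,k,d,\gamma$, so that $\gamma c_0^2\ge\lambda^{-d^2\theta\alpha_1/2}$. Define $K_\theta$ by (16). By the minimality of $m$,

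$$\lambda^{d^2(m-1)}\le Cn^{(\alpha_1-\alpha')/\alpha_1}\log n.$$

It follows that

$$\mathcal R_n\ge c_\lambda\,n^{-\alpha'-\theta(\alpha_1-\alpha')/2}(\log n)^{-C}.$$

Finally, choose $\alpha'$ so close to $\alpha$ that $\alpha'+\theta(\alpha_1-\alpha')/2<\alpha+\theta(\alpha_1-\alpha)$. This proves the theorem. ∎
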